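# On Adjacency in 0-1 Programs: A Classification by Row Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balas and Padberg proved that three properties of a pair of solutions to a set-partitioning problem coincide: indecomposability, adjacency on the integer hull, and adjacency on the linear relaxation. We determine exactly which sets of row types guarantee this conclusion for all 0-1 programs built from them, each row being relaxed to its convex hull. For every other type, some edges of the integer hull are still missing after linearly many Sherali–Adams rounds. We also determine the types for which indecomposability characterizes adjacency on the integer hull. Finally, we prove that, for every finite set of types, testing adjacency on the integer hull is either polynomial or coNP-complete. Such a dichotomy also holds over any finite set of values, encoded by indicator variables, when a row may repeat a variable.

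---

WE STUDY the 0-1 program

$$(P):\quad \min\{cx \mid x_{N_i}\in R_i,\ i=1,\dots,m;\ x\in\{0,1\}^n\}.$$

Here $N_i$ is a sequence of distinct indices, and $R_i$ is a set of 0-1 vectors, called the *type* of row $i$. If all rows have type $R$, we speak of an *$R$-program*. Let $X_I$ be the convex hull of the solutions, and let

$$X=\{x\in[0,1]^n\mid x_{N_i}\in\operatorname{conv}R_i,\ i=1,\dots,m\}.$$

A pair of distinct solutions $x,y$ is *decomposable* if $x+y$ is the sum of two other solutions.

When each $R_i$ consists of the unit vectors, $(P)$ is the set-partitioning problem and $X$ is its usual relaxation. Stated without reference to a basis, the main theorem of Balas and Padberg [1, Theorem 3 and Corollary 3.1] says that in this case indecomposability, adjacency on $X_I$, and adjacency on $X$ are equivalent. The equivalence of the last two is due to Trubin [19].

Other families have been treated one at a time. Adjacency criteria are known for stable sets [4], the Boolean quadric polytope [13], and cycles of binary matroids [2]. Matsui and Tamura [12] studied decomposition for equality-constrained programs. Nonadjacency was proved NP-complete by Papadimitriou [14] for the traveling-salesman polytope, and by Matsui [11] for set covering and for rows $x_1+x_2+x_3+x_4=2$. Maksimenko (see [10]) traced many such results to Matsui's polytopes, and separated these from set-partitioning polytopes by taking symmetric differences. Recently Del Pia and Xu [5] characterized the multilinear polytopes whose edges are all edges of the standard relaxation.

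The present paper treats all row types at once. We define three nested classes of types, called *cubical*, *additive*, and *symmetric*, which are recognized by inspecting $\operatorname{conv}R$. We prove the following.

(a) If all rows are cubical, the three properties of Balas and Padberg are equivalent. If $R$ is not cubical, there are $R$-programs in which an edge of $X_I$ fails to be an edge after $\Omega(n)$ Sherali–Adams rounds.

(b) If all rows are additive and are given by listing their vectors, adjacency on $X_I$ is decidable in polynomial time. If $R$ is not additive, adjacency is coNP-complete for $R$-programs.

(c) If all rows are symmetric, adjacency on $X_I$ is equivalent to indecomposability. If $R$ is not symmetric, this fails for some $R$-programs, and no bounded number of solutions suffices to exhibit nonadjacency.

The positive halves abstract the arguments of references 1, 2, 4, and 12. Our main contribution is the converses, which show that these arguments reach every type for which their conclusions hold. The classification is in the spirit of Schaefer's theorem on satisfiability [16]. The added difficulty is that a third solution does not show nonadjacency: one needs a collection of solutions whose average lies on the segment $[x,y]$.

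Section 1 defines the classes and proves the positive results. Section 2 develops the constructions needed for the converses, which are proved in Section 3. Section 4 treats variables with more than two values, and Section 5 gives examples.

## 1. ADJACENCY AND THE CORES OF A ROW

BY A *family* on a finite nonempty set $U$ we mean a set $\mathcal F$ of subsets of $U$ that contains $\emptyset$ and $U$. A *uniform cover* is a finite list of members, repetitions allowed, that covers all elements equally often. The *core* $\mathcal F^\circ$ consists of the members that occur in some uniform cover. It has two elementary properties.

**(C1)** Concatenation gives one uniform cover using every member of $\mathcal F^\circ$. Hence, if a member of $\mathcal F^\circ$ contains $i$ but not $j$, another contains $j$ but not $i$.

**(C2)** If $S,T\in\mathcal F^\circ$ and both $S\cap T$ and $S\cup T$ lie in $\mathcal F$, then both lie in $\mathcal F^\circ$, since they can replace $S,T$ in that cover.

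Let $x,y$ be distinct points of a set $Z$ of 0-1 vectors, and let $U=\{j\mid x_j\ne y_j\}$. For $S\subseteq U$, let $x^S$ agree with $y$ on $S$ and with $x$ elsewhere. Put $Z(x,y)=\{S\mid x^S\in Z\}$.

**(C3)** The vertices of the smallest face of $\operatorname{conv}Z$ containing $x$ and $y$ are the points $x^S$ with $S\in Z(x,y)^\circ$. In particular, $x$ and $y$ are adjacent if and only if this core is $\{\emptyset,U\}$.

Indeed, $(x+y)/2$ is relatively interior to the face, so it is a convex combination of all its vertices with positive rational weights. Clearing denominators gives a uniform cover. Conversely, the average of the $x^S$ over a uniform cover lies on $[x,y]$, so each of them lies in the face.

Since uniform covers restrict to uniform covers, we also have:

**(C4)** Let $Z$ be the solution set of $(P)$, and let $x,y$ restrict to $a\ne b$ on a row of type $R$. Then the trace on that row of any member of $Z(x,y)^\circ$ belongs to $R(a,b)^\circ$.

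A core is *reduced* by merging into one *class* the elements that belong to exactly the same members. Let $\mathcal M(R)$ be the set of reduced cores of the families $R(a,b)$, over all ordered pairs of distinct $a,b\in R$. We call $R$

- *symmetric* if every family in $\mathcal M(R)$ is closed under complementation;
- *additive* if every such family is closed under the symmetric difference $\triangle$;
- *cubical* if every such family consists of all subsets of its ground set.

Cubical types are additive, and additive types are symmetric.

**THEOREM 1.** *Let $x,y$ be distinct solutions to $(P)$.*

(i) *If all rows are symmetric, then $x,y$ are adjacent on $X_I$ if and only if the pair is indecomposable.*

(ii) *If all rows are additive and are given by listing their vectors, adjacency on $X_I$ can be decided in polynomial time.*

(iii) *If all rows are cubical, the smallest face of $X$ containing $x,y$ is affinely a cube whose vertices are solutions, with $x$ opposite to $y$. Hence adjacency on $X$, adjacency on $X_I$, and indecomposability are equivalent.*

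*Proof.* Let $\mathcal C$ consist of the sets $S\subseteq U$ whose trace on each row meeting $U$ lies in the core for that row. By (C4), $Z(x,y)^\circ\subseteq\mathcal C\subseteq Z(x,y)$.

(i) If $S\in\mathcal C$, then $U-S\in\mathcal C$, and these two sets form a uniform cover. Thus $\mathcal C=Z(x,y)^\circ$. Any member other than $\emptyset,U$ gives a decomposition $x+y=x^S+x^{U-S}$. A decomposable pair is clearly nonadjacent.

(ii) The core for each row can be found by linear programming, and is a vector space over $GF(2)$. So $\mathcal C$ is the solution space of a homogeneous system over $GF(2)$. By the proof of (i), adjacency means that its dimension is 1.

(iii) Consider the points $z\in X$ that agree with $x$ outside $U$ and for which each $z_{N_i}$ lies in the smallest face of $\operatorname{conv}R_i$ containing $x_{N_i}$ and $y_{N_i}$. They form a face of $X$. In the coordinates $t_j=|z_j-x_j|$, $j\in U$, this face is described by $0\le t_j\le1$ and by the equations $t_j=t_k$ for $j,k$ in a common class of some row. This is a cube with 0-1 vertices in which $x$ is opposite to $y$, so no smaller face contains both. ∎

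A set-partitioning row spans a simplex and is therefore cubical. Thus (iii) contains the theorem of Balas and Padberg.

## 2. CONSTRUCTIONS WITH A NONCUBICAL ROW

A FUNCTION $f:\{0,1\}^2\to\{0,1\}$ *preserves* a family if applying it coordinatewise to the incidence vectors of two members always gives a member. We shall use the following condition on a set $\mathcal M$ of reduced cores.

**(H)** Some family in $\mathcal M$ omits a singleton, and some family in $\mathcal M$ omits the complement of a singleton.

**THEOREM 2.** (i) *If $R$ is not cubical, $\mathcal M(R)$ satisfies* (H).

(ii) *If $\mathcal M$ satisfies* (H), *no function $f:\{0,1\}^2\to\{0,1\}$ that takes the value 1 an odd number of times preserves all families in $\mathcal M$.*

(iii) *If $R$ is not cubical, $\operatorname{conv}R$ has an edge whose ends are incomparable in the coordinatewise order.*

*Proof.* (i) Exchanging $a$ and $b$ complements the members of a core, so either half of (H) implies the other. Let $\mathcal G\ne2^K$ be the reduced core of $R(a,b)$, with ground set $K$. We may assume that it contains all singletons and their complements.

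Choose a minimal set $S\notin\mathcal G$ and $i\in S$. Let $a'$ be the vector of $R$ corresponding to $S-\{i\}$. Then $a'$ and $b$ differ on the classes in $K'=(K-S)\cup\{i\}$, and $|K'|\ge3$. The smallest face containing $a',b$ lies in the smallest face containing $a,b$. By (C3), the members of $R(a',b)^\circ$ are therefore unions of classes, and the class $i$ is not a member. The sets $K'-\{j\}$, $j\in K'$, come from the members $K-\{j\}$ of $\mathcal G$. They form a uniform cover and separate the classes. So the reduced core of $R(a',b)$ has ground set $K'$ and omits $\{i\}$.

(ii) Such an $f$ is a conjunction, up to negation of its arguments and its value. If it is monotone, it is $\wedge$ or $\vee$. Otherwise, substituting a constant yields negation, and composition then yields $\wedge$. Constants preserve every family. Hence either all families in $\mathcal M$ would be closed under intersection, or all would be closed under union.

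By (C1), the members of a reduced core that contain $i$ have intersection $\{i\}$, and those that avoid $i$ have union $K-\{i\}$. Both cases thus contradict (H).

(iii) Suppose that all edges have comparable ends. In any face, take a vertex $z$ of largest coordinate sum. Its neighbors in the face are $\le z$, so the whole face is $\le z$. Applied to the face obtained by fixing the coordinates on which $a,b\in R$ agree, this gives $a\vee b\in R$. Similarly $a\wedge b\in R$.

Thus $R$ is closed under the coordinatewise majority of three vectors. The majority of $a,a^S,a^T$ is $a^{S\cap T}$, and that of $b,a^S,a^T$ is $a^{S\cup T}$. By (C2), all cores are closed under intersection, contrary to (i) and (ii). ∎

The next result allows us to use reduced cores as if they were rows. An *$\mathcal M$-system* on a set $W$ is a list of conditions on a function $h:W\to\{0,1\}$, each of the form

$$h(w)=h(w')\qquad\text{or}\qquad\{i\in K\mid h(w_i)=1\}\in\mathcal G. \tag{1}$$

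Here $\mathcal G\in\mathcal M$ has ground set $K$, and the $w_i\in W$ need not be distinct. A function satisfying all the conditions is *admissible*. For finite $W$, the admissible functions, identified with their supports, form a family on $W$. Its core is called the core of the system.

**THEOREM 3.** *Fix a noncubical $R\subseteq\{0,1\}^r$. From an $\mathcal M(R)$-system on a finite set $W$ one can construct in polynomial time an $R$-program with $2r(|W|+1)$ variables and an affine injection $h\mapsto x^h$ with the following properties, where $x,y$ are the images of the constants $0,1$.*

(i) *Each row either holds at $x^h$ for all $h$, or belongs to one condition of the system and holds whenever $h$ satisfies that condition.*

(ii) *The vertices of the smallest face of $X_I$ containing $x,y$ are the points $x^h$ with $h$ in the core of the system.*

*Proof.* Give each $w\in W$ $r$ *rising* copies, with value $h(w)$ in $x^h$, and $r$ *falling* copies, with value $1-h(w)$. Add $r$ variables with value 0 and $r$ with value 1 in every $x^h$.

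Suppose we are given $a\ne b$ in $R$, and an element of $W$ assigned to each position where they differ. A *placement* is a row of type $R$, on distinct variables, on which $x$ reads $a$, $y$ reads $b$, and each such position holds a copy of its assigned element. There are enough variables for a placement always to exist.

Let $[a^*,b^*]$ be an edge as in Theorem 2(iii). The program has the following rows.

- For each $w$, take all placements of $(a^*,b^*)$ with every differing position assigned to $w$.
- For each condition $h(w)=h(w')$, take one placement of $(a^*,b^*)$, assigning $w$ where $a^*_j<b^*_j$ and $w'$ where $a^*_j>b^*_j$.
- For each condition of the second form in (1), with $\mathcal G$ the reduced core of $R(a,b)$, take one placement of $(a,b)$, assigning $w_i$ to the positions in class $i$.

Property (i) is immediate. For (ii), let $S\in Z(x,y)^\circ$. By (C3) and (C4), $S$ contains all or none of the copies occurring in a placement of $(a^*,b^*)$. Any rising copy and any falling copy of $w$ occur together in such a placement. Hence $S$ contains all or none of the copies of $w$, and $x^S=x^h$ for some $h$.

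By (C4) applied to the remaining rows, $h$ is admissible. Uniform covers for the program thus correspond exactly to uniform covers for the system, and (C3) gives (ii). ∎

We now build systems whose admissible functions can be listed. An *array* over a set $\Omega$ is a tuple $(B_i)_{i\in K}$ of finite subsets of $\Omega$. Its *column* at $\omega\in\Omega$ is $\{i\mid\omega\in B_i\}$. The elements of the system $\Sigma(\Omega,s)$ are the $s$-subsets of $\Omega$. Its conditions are

$$\{i\mid h(B_i)=1\}\in\mathcal G$$

for every $\mathcal G\in\mathcal M$ and every array of $s$-sets whose columns all lie in $\mathcal G$.

For $p\in\Omega$, let $\delta_p(B)$ be 1 if $p\in B$ and 0 otherwise. Each $\delta_p$ is admissible. We call the functions $0$, $1$, $\delta_p$, and $1-\delta_p$ *elementary*.

This is a version of the long code [3] restricted to sets of one size. The restriction makes the $\delta_p$ a uniform cover. It also prevents a direct use of Post's analysis of Boolean operations [15], which underlies Theorem 2(ii). Elementary functions are known to be the only Boolean affine functions on $s$-sets when $2\le s\le|\Omega|-2$ [6], and Ramsey arguments have been applied to functions of low degree on $s$-sets [7]. Here no bound on the degree is given, and (H) takes its place.

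**THEOREM 4.** *Let $\mathcal M$ be a finite set of reduced cores satisfying* (H), *not all closed under $\triangle$. There is a positive integer $s_0$ such that, for every positive multiple $s$ of $s_0$ and every finite $\Omega$ sufficiently large in terms of $s$, all admissible functions of $\Sigma(\Omega,s)$ are elementary.*

*Proof.* By (C1), there is an $M\ge1$ such that each $\mathcal G\in\mathcal M$ has a uniform cover using all its members and covering every element $M$ times. Let $\rho\ge3$ bound the sizes of the ground sets, and put $s_0=\rho M$ and $d=s/M\ge\rho$. Let $C_{\mathcal G}$ be the list consisting of $d$ copies of the cover. It covers every element $s$ times and contains every member at least $d$ times.

We first prove the assertion for $\Omega=\mathbb N$. Let $h$ be admissible.

(i) *Extension to smaller sets.* Fix a nonprincipal ultrafilter on $\mathbb N$, to which "almost all" will refer. Put $F=h$ on $s$-sets. For $|B|<s$, define $F(B)$ by downward induction as the value of $F(B\cup\{\omega\})$ for almost all $\omega\notin B$. We claim that

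$$\{i\mid F(B_i)=1\}\in\mathcal G \tag{2}$$

for every array whose nonempty columns form, up to order, a sublist of $C_{\mathcal G}$.

To see this, add the missing nonempty entries of $C_{\mathcal G}$ one at a time. When $S$ is to be added, each $B_i$ with $i\in S$ has fewer than $s$ elements. Almost all $\omega$ lie outside the sets of the array and satisfy $F(B_i\cup\{\omega\})=F(B_i)$ for all $i\in S$. Put the column $S$ at such an $\omega$. We end with an array of $s$-sets having the same values of $F$, and admissibility gives (2).

(ii) *Small sets.* Let $|B|\le d-2$, and let $u,v\notin B$ be distinct. The values of $F$ on $B$, $B\cup\{u\}$, $B\cup\{v\}$, $B\cup\{u,v\}$ define a function $f$ of two Boolean arguments. For $S,T\in\mathcal G$, apply (2) to the array with column $K$ at each element of $B$, column $S$ at $u$, column $T$ at $v$, and all other columns empty. This shows that $f$ preserves every $\mathcal G\in\mathcal M$.

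By Theorem 2(ii), $f$ takes the value 1 an even number of times. It is neither addition modulo 2 nor its negation, since then all families would be closed under $\triangle$. Hence $f$ depends on at most one argument.

Suppose that $F(B)\ne F(B\cup\{p\})$ for some $B$ with $|B|<d$. By what was just proved, this ordered pair of values is unchanged when $B$ gains or loses an element other than $p$, as long as $|B|<d$. Thus $F$ agrees with $\delta_p$ or with $1-\delta_p$ on the sets of size less than $d$. If no such $B,p$ exist, $F$ is constant on those sets. In either case it agrees there with an elementary function $g$.

(iii) *Large sets.* Suppose that $F(B)\ne g(B)$ for some $B$, and choose such a $B$ of least size. Then $d\le|B|\le s$. Use (H) to choose $\mathcal G$ and $i$ with $\{i\}\notin\mathcal G$ if $F(B)=1$, and with $K-\{i\}\notin\mathcal G$ if $F(B)=0$.

Exactly $s$ entries of $C_{\mathcal G}$ contain $i$. Select $|B|$ of them, including a copy of $K$ and, for each $j\ne i$, an entry avoiding $j$. This is possible by (C1), because $\mathcal G$ is reduced and $|K|\le d\le|B|$. Place the selected entries as columns at the elements of $B$. If $g$ is $\delta_p$ or $1-\delta_p$ with $p\in B$, place $K$ at $p$.

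In the resulting array, $B_i=B$. Each other $B_j$ is a proper subset of $B$ with $g(B_j)=g(B)$. By minimality,

$$F(B_j)=g(B)\ne F(B_i)\qquad(j\ne i).$$

The set in (2) is then the one chosen to lie outside $\mathcal G$, a contradiction. Hence $h=g$.

(iv) *Finite $\Omega$.* For all large $N$, every admissible function on $\{1,\dots,N\}$ is elementary on the $s$-subsets of $\{1,\dots,3s+1\}$. Otherwise König's lemma would give a nonelementary admissible function on $\mathbb N$. By symmetry, the same holds on every subset of size at most $3s+1$.

Let $h$ be admissible and nonconstant. Choose a set $Y$ of size $2s+1$ on whose $s$-subsets $h$ is nonconstant. There $h$ equals some $g\in\{\delta_p,1-\delta_p\}$ with $p\in Y$, and no other elementary function has the same restriction to the $s$-subsets of $Y$. For any $s$-set $B$, the function $h$ is elementary on $Y\cup B$, so it equals $g$ there. Thus $h(B)=g(B)$. ∎

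## 3. NECESSITY OF THE THREE CONDITIONS

FOR AN $R$-program with $R\subseteq\{0,1\}^r$, and for $k\ge r$, define $X^k$ as follows. Consider collections of probability distributions on $\{0,1\}^T$, one for each set $T$ of at most $k$ variables, that are consistent under taking marginals and satisfy every row with probability 1. Let $X^k$ be the polytope of the resulting vectors $(\Pr[x_j=1])_j$.

This is the local-distribution form of the Sherali–Adams hierarchy [18]. We have $X_I\subseteq X^k\subseteq X$. Since a row has $r$ variables, $X^{t+r}$ is contained in the relaxation obtained from $X$ in $t$ rounds.

**THEOREM 5.** *Fix $R\subseteq\{0,1\}^r$.*

(i) *If $R$ is not symmetric, then for every $N$ some $R$-program has an indecomposable pair $x,y$, nonadjacent on $X_I$, such that the convex hull of fewer than $N$ other solutions never meets $[x,y]$.*

(ii) *If $R$ is not additive, deciding whether two given solutions to an $R$-program are adjacent on $X_I$ is coNP-complete.*

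(iii) *If $R$ is not cubical, there are $\varepsilon>0$ and $R$-programs with arbitrarily large numbers $n$ of variables in which some edge of $X_I$ is not an edge of $X^k$ for any $r\le k\le\varepsilon n$.*

*Proof.* (i) Theorem 4 applies to $\mathcal M(R)$. Take $\Sigma(\Omega,s_0)$ with $\Omega$ large and $|\Omega|\ge\max(N,3)$. Some $\mathcal G$ has a member $S$ with $K-S\notin\mathcal G$. For any $p$, the entries of $C_{\mathcal G}$ can be arranged as an array with column $S$ at $p$. Hence $1-\delta_p$ is not admissible.

The admissible functions are therefore the constants and the $\delta_p$, and all of them lie in the core. Moreover, if $\sum_p\lambda_p\delta_p$ is constant on $s_0$-sets, exchanging one element of such a set shows that all the $\lambda_p$ are equal.

Now apply Theorem 3. The solutions $x,y$ are nonadjacent. A convex combination of other solutions that lies on $[x,y]$ uses only vertices of their smallest common face, and so must use all $|\Omega|$ points $x^{\delta_p}$.

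(ii) Two solutions are nonadjacent exactly when their segment meets the convex hull of the other solutions. By Carathéodory's theorem, at most $n+1$ solutions certify this. So adjacency is in coNP.

For hardness we use a construction that will also serve in (iii). A *labeling problem* consists of a connected bipartite graph with nonempty sides $E,V$, a nonempty set of at most 16 labels at each node, and a map for each edge. The label sets are denoted $\Lambda_e,\Lambda_v$, and the map $\pi_{ev}:\Lambda_e\to\Lambda_v$ is a surjection with fibers of equal size. A *labeling* is a choice of labels with $\pi_{ev}(\lambda_e)=\lambda_v$ on all edges.

Fix $L>16s_0$ so large that Theorem 4 applies with $s=ts_0$ and $|\Omega|=tL$ for all $t\le16$. Write $[L]=\{1,\dots,L\}$. Form a system as follows.

- For each $e\in E$, take a copy of $\Sigma(\Lambda_e\times[L],\,s_0|\Lambda_e|)$, with elements $(e,B)$.
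- For each $v\in V$, take elements $(v,\alpha,J)$, where $\alpha\in\Lambda_v$, $J\subseteq[L]$, and $|J|=s_0|\Lambda_v|$.
- For each edge $ev$ and all such $\alpha,J$, require $h(v,\alpha,J)=h(e,\pi_{ev}^{-1}(\alpha)\times J)$.

The sets in the last condition have the right size because the fibers are equal. The size of the system is linear in that of the graph. Given labels and $l\in[L]$, define $h$ by

$$h(e,B)=1\iff(\lambda_e,l)\in B,\qquad h(v,\alpha,J)=1\iff\lambda_v=\alpha,\ l\in J. \tag{3}$$

A labeling gives an admissible nonconstant function. If each label is uniformly distributed, and $l$ is uniform and independent of the labels, every value in (3) has mean $s_0/L$.

Conversely, *if there is no labeling, every admissible $h$ is constant.* By Theorem 4, $h$ has at each $e$ one of the four forms $0$, $1$, $\delta_{(\lambda,l)}$, $1-\delta_{(\lambda,l)}$. On the elements belonging to a neighbor $v$, the proportion of ones is then $0$, $1$, $s_0/L$, or $1-s_0/L$, respectively. These numbers are distinct, so by connectedness the form is the same for all $e$. In the last two cases the values at $v$ also determine $\pi_{ev}(\lambda)$. All neighbors of $v$ would then induce the same label at $v$, giving a labeling.

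Now take a connected graph with vertex set $V$ and nonempty edge set $E$. Deciding whether it is 3-colorable is NP-complete [8]. On its incidence graph, let $\Lambda_v$ be the three colors, $\Lambda_e$ the six proper colorings of the ends of $e$, and $\pi_{ev}$ the restriction.

If there is no coloring, the core of the system is trivial. If there is one, permute its colors in all six ways and let $l$ range over $[L]$. The resulting $6L$ functions (3) form a uniform cover by nonconstant admissible functions. By Theorem 3, $x$ and $y$ are nonadjacent exactly when the graph is 3-colorable.

(iii) We use expanding systems of parity equations, following Grigoriev [9] and Schoenebeck [17], and prove the facts needed.

*The equations.* Take unknowns $\xi_1,\dots,\xi_\nu$ over $GF(2)$, with $\nu$ large. For each $v$, form seven expressions $\xi_v+\xi_{v_1}+\xi_{v_2}+\xi_{v_3}$, choosing all the indices $v_1,v_2,v_3$ independently and uniformly. Call $v$ the *head*. Write the expressions as $\theta_e\xi$, $e\in E$, and let $T_e$ be the set of indices used in $e$. For $A\subseteq E$, put $\theta_A=\sum_{e\in A}\theta_e$. For a small absolute constant $\gamma>0$, the following hold together with positive probability:

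$$\theta_e\xi=0\ \text{ for all } e\quad\text{only if $\xi$ is constant}; \tag{4}$$

$$|\operatorname{supp}\theta_A|\ge|A|/2\quad\text{whenever }|A|\le\gamma\nu. \tag{5}$$

For (4), it suffices by complementation to exclude solutions of weight $t$ with $1\le t\le\nu/2$. At a given such $\xi$, each of the $7t$ expressions with head in its support vanishes with probability $[1-(1-2t/\nu)^3]/2\le\min(1/2,\,3t/\nu)$. So (4) fails with probability at most

$$\sum_{t\ge1}(3\nu/t)^t(3t/\nu)^t\,2^{-6t}=\sum_{t\ge1}(9/64)^t<1/2.$$

For (5), let $|A|=t$ and reveal its $3t$ random indices in turn. Call an index a *repeat* if it equals a head in $A$ or an earlier random index. Each is a repeat with conditional probability at most $4t/\nu$. If there are fewer than $5t/4$ repeats, more than $3t-2(5t/4)=t/2$ indices occur exactly once. So (5) fails with probability at most

$$\sum_{1\le t\le\gamma\nu}(21\nu/t)^t\,2^{3t}(4t/\nu)^{5t/4}\le\sum_{t\ge1}\bigl(168\cdot4^{5/4}\gamma^{1/4}\bigr)^t,$$

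which is less than $1/2$ for small $\gamma$. Fix expressions satisfying (4) and (5).

*Local distributions.* Put $k_0=\lfloor\gamma\nu/4\rfloor$, and assume $k_0\ge5$. Given right-hand sides $\beta_e$, put $\beta_A=\sum_{e\in A}\beta_e$. For $|T|\le k_0$, consider the equations

$$\theta_A\xi=\beta_A\qquad(|A|\le2k_0,\ \operatorname{supp}\theta_A\subseteq T). \tag{6}$$

If $A,A'$ occur here, then $|A\triangle A'|\le\gamma\nu$, and (5) gives $|A\triangle A'|\le2k_0$. Thus the equations (6) are closed under addition. By (5), only $A=\emptyset$ has zero left-hand side, so they are solvable.

Let $\mu_T$ be uniform on their solutions in $GF(2)^T$. The projection of this affine space to $T'\subseteq T$ is defined by those equations (6) that are supported in $T'$. Hence the marginal of $\mu_T$ on $T'$ is $\mu_{T'}$. Also, $\theta_e\xi=\beta_e$ holds on the support of $\mu_{T_e}$.

*Case 1: $R$ is not additive.* Since $7\nu>\nu$, we can choose $\beta$ so that the full system is unsolvable. Join each $e$ to the indices in $T_e$. This graph is connected by (4), because the incidence vector of the unknowns in a component solves the homogeneous system.

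Let $\Lambda_e$ and $\Lambda_v$ be the supports of $\mu_{T_e}$ and $\mu_{\{v\}}$, and let $\pi_{ev}$ be the projection. It is an affine surjection, so its fibers are equal. There is no labeling, so the system built in (ii) admits only constants. Define $h$ in terms of $\xi$ and a uniform independent $l$ by (3), with $\lambda_e=\xi_{T_e}$ and $\lambda_v=\xi_v$. Each $h(w)$ has mean $q=s_0/L$. For disjoint $B,B'$, the values $h(e,B)$ and $h(e,B')$ differ with positive probability.

*Case 2: $R$ is additive.* Take $\beta=0$ and $W=\{1,\dots,\nu\}$. For each $e$, name its four indices, with multiplicity, $w_{00},w_{01},w_{10},w_{11}$. Require that $(\sigma,\tau)\mapsto h(w_{\sigma\tau})$ preserve all families in $\mathcal M(R)$. This is a bounded list of conditions of the form (1), one for each ordered pair of members of each family.

A function of two arguments that takes the value 1 an even number of times is affine over $GF(2)$, and so preserves these families. By Theorem 2(ii), no other function does. The conditions therefore say exactly that $\theta_eh=0$ for all $e$, and by (4) only constants are admissible.

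Put $h(v)=\xi_v$. Its mean is $q=1/2$, since every $\theta_A$ has even weight. We claim that some $h(v)$ differs from $h(1)$ with positive probability. Otherwise, (5) and (6) give for each $v$ a set $A_v$ of size at most 4 such that $\theta_{A_v}\xi$ is the form $\xi_1+\xi_v$. For any $e$, let $A$ be the symmetric difference of $\{e\}$ and the four sets $A_v$ belonging to its indices. Then $\theta_A=0$ and $|A|\le17$, so $A=\emptyset$ by (5). The $\nu$ sets $A_v$ would thus span $GF(2)^E$, which has dimension $7\nu$. This proves the claim.

*Conclusion in both cases.* Theorem 3 gives an $R$-program with $n=\Theta(\nu)$ variables in which $[x,y]$ is an edge of $X_I$. Each coordinate of $x^h$ depends on at most four unknowns, and possibly on $l$. So the $\mu_T$ induce consistent distributions on all sets of at most $k_0/4$ coordinates. Each condition of the system involves only the unknowns of one $T_e$, and holds with probability 1 under $\mu_{T_e}$. By Theorem 3(i), every row holds with probability 1. The vector of means is $(1-q)x+qy$.

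Choose $w,w'$ such that $h(w)\ne h(w')$ with positive probability, and condition on the values of one rising copy of each. This expresses $(1-q)x+qy$ as a convex combination, with positive weights, of points of $X^{k_1}$, where $k_1=\lfloor k_0/4\rfloor-2$. One of these points has two unequal rising coordinates, and so lies outside $[x,y]$. Hence $[x,y]$ is not a face of $X^{k_1}$, nor of any larger convex set. Finally, $k_1\ge\varepsilon n$ for a suitable $\varepsilon>0$ and all large $\nu$. ∎

Theorems 1 and 5 establish statements (a)–(c). For equality constraints, two of the three classes coincide.

**COROLLARY 5.1.** *Let $R$ be the set of 0-1 solutions of a fixed system of real linear equations. Then either the conclusion of Theorem* 1(iii) *holds for every $R$-program, or adjacency on $X_I$ is coNP-complete for $R$-programs.*

*Proof.* The incidence vectors $\chi^S$ of the members of $R(a,b)$ are the 0-1 points of a real linear space containing the vector of ones. So $R(a,b)$ is closed under complementation and equals its core. If it is closed under $\triangle$, the identity $2\chi^{S\cap T}=\chi^S+\chi^T-\chi^{S\triangle T}$ makes it closed under intersection, and it is a Boolean algebra. Thus $R$ is either cubical or not additive. ∎

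## 4. VARIABLES WITH MORE THAN TWO VALUES

LET $D$ be a finite set and $\Gamma$ a finite set of types $R\subseteq D^r$, where $r$ may vary. In this section a row may repeat a variable. A solution $z\in D^n$ is represented by the indicators of the events $z_j=\alpha$, $\alpha\in D$, and $X_I$ is the convex hull of these vectors. The solutions with $z_j\in\{x_j,y_j\}$ for all $j$ span a face, so the definitions of Section 1 and (C1)–(C4) carry over. The trace of $S$ on a row is now the set of positions whose variable is in $S$.

For a nonempty set $\kappa$ of ordered pairs of distinct values, define a program $P_\kappa$ as follows. It has one variable for each pair in $\kappa$ and one for each pair $(\alpha,\alpha)$. Let $x$ and $y$ give each variable its first and its second component, respectively. The rows are all rows with types in $\Gamma$ that both $x$ and $y$ satisfy. Call $\kappa$ *linked* if $x$ and $y$ are adjacent for $P_\kappa$.

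A pair of distinct vectors $a,b\in R\in\Gamma$ *lies over* $\kappa$ if $(a_j,b_j)\in\kappa$ whenever $a_j\ne b_j$. Let $\mathcal M_\kappa$ be the set of reduced cores of these pairs.

**THEOREM 6.** *If, for every linked $\kappa$, all families in $\mathcal M_\kappa$ are closed under $\triangle$, then adjacency on $X_I$ is decidable in polynomial time for programs with types in $\Gamma$. Otherwise it is coNP-complete.*

*Proof.* (i) Suppose the condition holds. Given distinct solutions $x,y$, let $\kappa=\{(x_j,y_j)\mid x_j\ne y_j\}$. The map $j\mapsto(x_j,y_j)$ sends rows to rows of $P_\kappa$. If $\kappa$ is not linked, a uniform cover for $P_\kappa$ with a nontrivial member pulls back to such a cover for the given program, so $x,y$ are nonadjacent. If $\kappa$ is linked, the proof of Theorem 1(ii) applies.

(ii) Suppose that $\kappa$ is linked, that $(a,b)$ lies over $\kappa$, and that $R(a,b)^\circ$ is not closed under $\triangle$. By (C1), a core closed under intersection and union is a Boolean algebra. So by (C2) there are $S,T\in R(a,b)^\circ$ such that $a^{S\cap T}$ and $a^{S\cup T}$ are not both in $R$.

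Let $\kappa'$ consist of the reversed pairs of $\kappa$; it too is linked. We claim that $\kappa^*=\kappa\cup\kappa'$ is linked. A member of the core for $P_{\kappa^*}$ contains all or none of $\kappa$, and all or none of $\kappa'$. If this core were nontrivial, $\kappa$ and $\kappa'$ would be disjoint, and by (C1) both would be members. But $P_{\kappa^*}$ has a row of type $R$ on which $x,y$ read $a^S,a^T$. Switching $\kappa$ makes it read $a^{S\cup T}$, and switching $\kappa'$ makes it read $a^{S\cap T}$. This contradiction proves the claim.

The proof of Theorem 2(i) shows that $\mathcal M_{\kappa^*}$ satisfies (H), since every pair used there still lies over $\kappa^*$. Hence Theorem 4 applies.

To realize an $\mathcal M_{\kappa^*}$-system, first merge the elements required to be equal, and then take a copy of $P_{\kappa^*}$ for each element $w$. For a condition (1) arising from $R(a,b)$, add a row of type $R$ whose $j$th variable is $(a_j,b_j)$. This variable is taken from the copy for $w_i$ if $j$ is in class $i$, and from any copy if $a_j=b_j$.

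Since $\kappa^*$ is linked, a member of the core contains all or none of the differing variables of each copy. Theorem 3(ii) follows as before, and the proof of Theorem 5(ii) completes the argument. ∎

## 5. EXAMPLES

TABLE I classifies several types. A "yes" refers to all programs of the given type, and a "no" means that some such program is a counterexample.

**TABLE I**

| Row | Smallest class | Edges of $X_I$ are edges of $X$ | Adjacency test on $X_I$ | Indecomposable implies adjacent on $X_I$ |
|---|---|---|---|---|
| $\sum x_j=1$; $\ \sum x_j\le1$; $\ x_3=x_1x_2$; $\ x_1+x_2+x_3$ even | cubical | yes | polynomial | yes |
| $x_1+x_2+x_3+x_4$ even | additive | no | polynomial | yes |
| $x_1+x_2+x_3+x_4=2$ | symmetric | no | coNP-complete | yes |
| $x_1+x_2+x_3\ge1$; $\ x_1+x_2+x_3\ne2$ | none | no | coNP-complete | no |

The types in the first line span simplices, and by Theorem 1 they may be mixed freely. In the second line every family $R(a,b)$ is closed under $\triangle$, but the core for $0000,1111$ contains only the even sets. The third type is symmetric because it is given by an equation. Its core for $1100,0011$ has six members, so it is not additive.

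For the covering row, the core for $100,011$ contains $\{2,3\}$ but not $\{1\}$. For the last type, the core for $000,111$ consists of $\emptyset$, the three singletons, and the whole set. Neither core is closed under complementation, so all three parts of Theorem 5 apply to both types.

## REFERENCES

1. E. Balas and M. Padberg, "On the Set-Covering Problem: II. An Algorithm for Set Partitioning," *Opns. Res.* **23**, 74–90 (1975).
2. F. Barahona and M. Grötschel, "On the Cycle Polytope of a Binary Matroid," *J. Combin. Theory B* **40**, 40–62 (1986).
3. M. Bellare, O. Goldreich, and M. Sudan, "Free Bits, PCPs, and Nonapproximability: Towards Tight Results," *SIAM J. Comput.* **27**, 804–915 (1998).
4. V. Chvátal, "On Certain Polytopes Associated with Graphs," *J. Combin. Theory B* **18**, 138–154 (1975).
5. A. Del Pia and Z. Xu, "The One-Skeleton of Multilinear Polytopes and Their Standard Relaxations," arXiv:2611.15785 (2026).
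6. Y. Filmus, "Friedgut–Kalai–Naor Theorem for Slices of the Boolean Cube," arXiv:1410.7834 (2014).
7. Y. Filmus, "Junta Threshold for Low Degree Boolean Functions on the Slice," arXiv:2203.04760 (2022).
8. M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some Simplified NP-Complete Graph Problems," *Theoret. Comput. Sci.* **1**, 237–267 (1976).
9. D. Grigoriev, "Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity," *Theoret. Comput. Sci.* **259**, 613–622 (2001).
10. A. N. Maksimenko, "On the Family of 0/1-Polytopes with NP-Complete Non-Adjacency Relation," arXiv:1703.02361 (2017).
11. T. Matsui, "NP-Completeness of Non-Adjacency Relations on Some 0-1 Polytopes," *Lecture Notes in Operations Research* **1**, 249–258 (1995).
12. T. Matsui and S. Tamura, "Adjacency on Combinatorial Polyhedra," *Discrete Appl. Math.* **56**, 311–321 (1995).
13. M. Padberg, "The Boolean Quadric Polytope: Some Characteristics, Facets and Relatives," *Mathematical Programming* **45**, 139–172 (1989).
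14. C. H. Papadimitriou, "The Adjacency Relation on the Traveling Salesman Polytope Is NP-Complete," *Mathematical Programming* **14**, 312–324 (1978).
15. E. L. Post, *The Two-Valued Iterative Systems of Mathematical Logic*, Princeton University Press, 1941.
16. T. J. Schaefer, "The Complexity of Satisfiability Problems," *Proc. 10th ACM STOC*, 216–226 (1978).
17. G. Schoenebeck, "Linear Level Lasserre Lower Bounds for Certain k-CSPs," *Proc. 49th IEEE FOCS*, 593–602 (2008).
18. H. D. Sherali and W. P. Adams, "A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems," *SIAM J. Discrete Math.* **3**, 411–430 (1990).
19. V. A. Trubin, "On a Method of Solution of Integer Programming Problems of a Special Kind," *Soviet Math. Dokl.* **10**, 1544–1546 (1969).
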